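# Exponential Lower Bounds for Column Subset Selection When Only the Selected Columns Are Fully Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider column subset selection when an algorithm sees a few random entries of every column and reads in full only the columns it selects. For a rank-$k$ matrix with incoherent column space and Gaussian noise, Wang and Singh showed that iterative norm sampling finds $k$ columns whose error is within a factor $e^{O(k\log k)}$ of the noise level. With full access, the factor $k+1$ is possible. We ask whether a better algorithm could close this gap from the same observations, and prove that none can. Every algorithm that reads $k+t$ columns loses a factor $e^{\Omega(k/(t+1))}$ with probability 0.99 on some input. We give an upper bound that matches the exponent up to a factor $\log(t+2)$ and uses nearly linearly many entries per column. We also show that every pivoting rule for $k$ steps of Cholesky factorization has an exponential worst-case expected error ratio.

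## 1 Introduction

In column subset selection we choose $s$ columns $C$ of a matrix $M\in\mathbb R^{n_1\times n_2}$ so that their span approximates $M$. The quality of the choice is measured by the *error ratio*
$$\|M-CC^\dagger M\|_F^2\,/\,\|M-M_k\|_F^2,$$
where $M_k$ is the best rank-$k$ approximation of $M$. When all of $M$ is available, volume sampling attains expected ratio at most $k+1$ with $s=k$ (Deshpande et al., 2006).

Wang and Singh (2018) studied the problem when entries are expensive. Their iterative norm sampling algorithm observes about $m$ random entries in each column. It then selects columns one at a time, and reads each selected column in full. For a low-rank matrix plus Gaussian noise, its guarantee with $k$ columns carries the factor $2.5^k(k+1)!$, which they remove by selecting order $k^2\log k$ columns.

The same rule with exact norms is now called randomly pivoted Cholesky. Its expected ratio after $k$ steps is at most $2^k$ (Chen et al., 2025), and this is sharp for that rule (Colbrook and Stepaniants, 2026).

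These results concern one rule, which ignores much of its data. An algorithm could also estimate the coefficients that express each column through the selected ones, and steer away when they begin to grow. It is therefore natural to ask: *is the exponential factor caused by the selection rule, or by the observations?*

We show that it is caused by the observations. The proof faces three difficulties.

- **Visible traps can be avoided.** The harmful columns must look the same as the useful ones to every algorithm.
- **Randomization defeats the classical example.** Kahan's matrix produces growth only for suitable pivot orders. One can encourage such an order by repeating columns, so that only a fraction $\rho$ of them continues at each step. But the squared coefficients grow by at most 4 per step, and the intended choice is made with probability $1-\rho$. The net factor $4\rho(1-\rho)$ never exceeds one.
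- **One lucky choice erases the growth.** Exponential growth takes $\Omega(k)$ steps, and the algorithm has a constant chance of disrupting each. A high-probability bound must withstand many disruptions.

We overcome the first two by hiding a rare vertex in a regular simplex. We overcome the third with a hierarchy of checkpoints, from which the growth resumes after a disruption.

### 1.1 Assumptions

An *$(m,s)$-algorithm* first receives the entries of $M$ in a set $\Omega$ that contains each position independently with probability $m/n_1$. It then selects $s$ distinct columns adaptively, and sees each in full after selecting it. It may be randomized and has unlimited computing power. Its output $C$ consists of all the selected columns, since discarding some could only increase the error.

Our inputs are those of Theorem 2 of Wang and Singh:
$$M=A+R,\qquad \operatorname{rank}A=k,\qquad R_{ij}\ \text{i.i.d.}\ \mathcal N(0,\sigma^2),\ \sigma>0, \tag{1}$$
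where $A$ has incoherent column space. We do not adopt their convention $n_1\le n_2$; see Section 6.2.

We also consider *pivoting rules*. A pivoting rule sees the diagonal of $K=M^\top M$ exactly, and sees column $x$ of $K$ after selecting $x$. This is the information available to a partial Cholesky factorization.

### 1.2 Our contributions

1. **A lower bound for all algorithms.** With $k+t$ columns, the ratio $e^{\Omega(k/(t+1))}$ is unavoidable with high probability. A ratio polynomial in $k$ thus requires $\Omega(k/\log k)$ additional columns.
2. **A lower bound with exact norms.** Every pivoting rule has exponential expected ratio after $k$ steps.
3. **A nearly matching upper bound.** Iterative norm sampling attains ratio $O(4^k)$ with $k$ columns, so the optimal ratio is $e^{\Theta(k)}$. It needs only $m=\widetilde O(\mu_0k)$ entries per column. Wang and Singh needed $\widetilde O(\mu_0k^2)$, and asked in their Section 7.4 whether nearly linear dependence can be proved.

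### 1.3 Notations

We write $M^{(x)}$ for column $x$ of $M$, and $M^{(T)}$ for the columns indexed by a set $T$. The observed rows of column $x$ form the set $\Omega_x$. Throughout, $s=k+t$ and $n=\max(n_1,n_2)$.

### 1.4 Outline of the paper

Section 2 gives background, Section 3 states the results, and Section 4 proves them. Sections 5 and 6 cover related work and limitations. One lemma is proved in the appendix.

## 2 Preliminaries

### 2.1 Subspace incoherence

The *leverage scores* of a subspace are the diagonal entries of its orthogonal projector. For a rank-$k$ matrix $A$, the coherence $\mu(A)$ is $n_1/k$ times the largest leverage score of its column space.

### 2.2 Regular simplices

A regular simplex in $\mathbb R^d$ consists of unit vectors $v_0,\dots,v_d$ with pairwise inner products $-1/d$. Any $d$ of them form a basis, and
$$v_0=-(v_1+\dots+v_d). \tag{2}$$
If fewer than $d$ vertices have been chosen, all the remaining vertices have the same projection onto their span, and the same positive distance from it.

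## 3 Column subset selection with few fully observed columns

| Information | Columns | Lower bound, all algorithms | Upper bound |
|---|---|---|---|
| Random entries | $k$ | $e^{\Omega(k)}$ | $O(4^k)$ |
| Random entries | $k+t$ | $e^{\Omega(k/(t+1))}$ | $O((3t+4)^{k/(t+1)})$ |
| Exact norms | $k$ | $1.58^{\lfloor k/10\rfloor}$ | $2^k$ (Chen et al., 2025) |

*Table 1: Worst-case error ratios. The first two rows hold with probability 0.99, and the last in expectation. The lower bound in the second row is for $t$ up to a small constant times $k$.*

### 3.1 Arbitrary algorithms

**Theorem 1.** *Fix $\delta\in(0,1)$. There are $c_0,c_1>0$, depending only on $\delta$, with the following property. For all $t\ge0$ and $k\ge c_1(t+1)$ there is $n_2\le e^{c_1k}$ such that, whenever $m\ge1$ and $n_1\ge c_1n_2^2m^2$, every $(m,k+t)$-algorithm has an input (1) with $\mu(A)\le2$ on which*
$$\|M-CC^\dagger M\|_F^2\ \ge\ \exp\Big(\frac{c_0k}{t+1}\Big)\|R\|_F^2$$
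*with probability at least $1-\delta$.*

The matrix $A$ is deterministic, and the probability is over $R$, $\Omega$ and the algorithm. Since $\|R\|_F\ge\|M-M_k\|_F$, this is a lower bound on the error ratio. For fixed $k$ it allows $m$ of order $\sqrt{n_1}$.

### 3.2 Pivoting rules with exact norms

**Theorem 2.** *For every $k\ge10$ and every randomized pivoting rule that selects $k$ columns, there is a matrix $M$ on which the expected error is positive and*
$$\mathbb E\|M-CC^\dagger M\|_F^2\ \ge\ 1.58^{\lfloor k/10\rfloor}\,\|M-M_k\|_F^2 .$$

The left side is the expected trace error of the partial Cholesky approximation of $K$.

### 3.3 Iterative norm sampling

The following is the first phase of Algorithm 2 of Wang and Singh, run for $s$ steps.

> **Algorithm 1.** Observe $M$ on $\Omega$ and set $T=\emptyset$. Repeat $s$ times:
> 1. For every $x$, compute $\hat c_x=\frac{n_1}{m}\min_y\|(M^{(x)}-M^{(T)}y)_{\Omega_x}\|^2$. Stop if all of these vanish.
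> 2. Draw $x$ with probability proportional to $\hat c_x$, read it in full, and add it to $T$.

**Theorem 3.** *Let $M$ satisfy (1) with $\mu(A)\le\mu_0$. Let $s=k+t<n_2$ and $\ell=\log(2n/\delta)$. There is an absolute constant $c_2$ such that, if $n_1\ge m\ge c_2(\mu_0k+s\ell)\ell$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\|M-CC^\dagger M\|_F^2\le\frac9\delta\,(3t+4)^{k/(t+1)}\,\|M-M_k\|_F^2 .$$

## 4 Proofs

### 4.1 Proof of Theorem 1

We construct a random rank-$k$ matrix and expand its columns in the selected ones. We show that many columns have a huge coefficient on a single selected column. The noise in that column is then amplified.

**STEP 1: The hard matrix.** Set
$$q=\lceil10^5/\delta\rceil,\qquad d=q^6,\qquad \rho=d^{-5/4},\qquad g=4(t+1).$$
Let $J$ be the largest integer with $g(d+1)2^J\le k$. Define
$$q_j=2^jq,\qquad \theta_0=1,\qquad\theta_j=\frac{\theta_{j-1}^2}{24q_j}.$$
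Using $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$, we get
$$\theta_j\ge(96q)^{-2^j}. \tag{3}$$

A column is generated by running a program, at the start of which the column is *active*. The basic instruction is a *stage* of dimension $d'$ and rarity $\rho'$. A stage owns $d'$ new coordinates and a regular simplex $v_0,\dots,v_{d'}$ in them.

In each stage the column draws a vertex $i$. It draws $0$ with probability $\rho'$, and otherwise draws uniformly from $1,\dots,d'$. An active column receives the component $\epsilon^\tau fv_i$, and remains active only if $i=0$. An inactive column receives zero. Here $\tau$ is the index of the stage in the program, $\epsilon\in(0,1)$ is small, and the multiplier $f$ is 1 unless stated otherwise.

Stages are arranged in *blocks*. A block of level 0 is one stage of dimension $d$ and rarity $\rho$. A block of level $j\ge1$ consists of the following, in order.

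1. A *marking stage* of dimension 1 and rarity $1/q_j$. The column also draws a uniform *label* $u\in\{1,\dots,q_j\}$, and its multiplier is $f=1+8\theta_ju\le4/3$.
2. Two blocks of level $j-1$, called its children.
3. A *filter*, which has no coordinates. It has a uniform *key* in $\{1,\dots,q_j\}$, shared by all columns. A column remains active only if its label from item 1 equals the key.

The whole program is a *starting stage* of dimension 1 and rarity $1/q$, followed by a block of level $J$. It uses $D=(d+1)2^J$ coordinates.

All draws are independent, and are made whether or not the column is active. A column's draws form its *string*. Given the keys, a string determines a vector, which we denote by the same letter. Exactly one string remains active to the end. No string is less likely than this one, and its probability $p_*$ satisfies
$$p_*\ge q^{-1}\big(\rho/(16q^2)\big)^{2^J}. \tag{4}$$

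Take $g$ independent *copies* of this construction, each with its own keys and $N$ columns. Let $W\in\mathbb R^{k\times n_2}$ be block diagonal, with these copies and an identity matrix of size $k-gD$ on its diagonal.

Let $\mathcal A$ be the event that every string occurs at least $p_*N/2$ times in every copy. By the Chernoff bound, we can choose $k\le N\le e^{O(k)}$ so that $\Pr(\mathcal A)\ge1-\delta/4$. On $\mathcal A$, induction over the stages shows that $W$ has rank $k$.

Finally, put $A=UW$. The rows of $U\in\mathbb R^{n_1\times k}$ are independent and uniform in the ball of radius $\sqrt{k+2}$, so they have identity covariance.

**STEP 2: What the algorithm can distinguish.** The probability that some row contains two positions of $\Omega$ is at most $n_2^2m^2/n_1\le\delta/4$. Fix an $\Omega$ with no such row.

For the analysis, let the algorithm continue after its $s$ selections by selecting all remaining columns in index order. The *vector* of a column means the corresponding column of $W$. A *configuration* is a choice of all strings and keys.

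We write $o(1)$ for a quantity that tends to zero as $\epsilon\to0$ with the dimensions fixed, uniformly over $\Omega$, $\sigma$ and the algorithm. There are finitely many configurations and selection sequences, so such errors may be summed over them.

**Lemma 1.** *Fix indices $x_1,\dots,x_{i+1}$. Suppose two configurations assign the same vectors to $x_1,\dots,x_i$, with span $\mathcal S$. Suppose that every other column has the same projection onto $\mathcal S$ in both, and that its two distances to $\mathcal S$ agree up to a factor $1+O(\epsilon^2)$. Then the probabilities that the first selections are $x_1,\dots,x_{i+1}$ differ by $o(1)$.*

*Proof.* The noise is independent of $UW$, so we may treat it as part of the algorithm's randomness.

Consider a row $y$ of $U$. The data seen in this row are the inner products of $y$ with the $i$ selected vectors, and with at most one other vector $a$. In both configurations, these data are the same function of the pair
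$$\big(P_{\mathcal S}y,\ \langle y,a-P_{\mathcal S}a\rangle\big).$$
If $a\in\mathcal S$, the two laws coincide. Otherwise, by rotation invariance, the pair is distributed as $(P_{\mathcal S}y,\operatorname{dist}(a,\mathcal S)\langle y,e\rangle)$ for a fixed unit vector $e\perp\mathcal S$.

The pair $(P_{\mathcal S}y,\langle y,e\rangle)$ has a density, and dilations act continuously on $L^1$. The two laws are therefore $o(1)$ apart in total variation. Summing over the $n_1$ independent rows proves the lemma. ∎

**STEP 3: One stage.** In this step and the next we fix one copy. A selected column of this copy is a *pivot* if its vector is outside the span of the earlier selections. Otherwise it is *redundant*.

A *position* $z$ is a point before or after an instruction. Let $B_z$ be the set of strings that are active at $z$. Let $a^z$ be the vector $a$ with all coordinates after $z$ set to zero. Note that $a=a^z$ when $a\notin B_z$.

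We say that $z$ is *cleared* if at some time both of the following hold:

- no pivot so far belongs to $B_z$;
- for every $a\in B_z$, the vector $a^z$ is in the span of the pivots so far.

In that case, the *signal* $b_z(a)$ is the coefficient of the copy's first pivot in the expansion of $a^z$. Pivots are linearly independent, so later selections do not change it.

Consider a stage of dimension $d'$ and rarity $\rho'$ between positions $z$ and $z'$. It *fails* if $z$ is cleared and one of the first $d'$ pivots in $B_z$ has vertex 0 in this stage.

**Lemma 2.** *The stage fails with probability at most*
$$\sum_{r=1}^{d'}\frac{\rho'}{\rho'+r(1-\rho')/d'}+o(1). \tag{5}$$
*Suppose $\mathcal A$ holds, $z$ is cleared, and the stage does not fail. Then $z'$ is cleared. For the starting stage, $b_{z'}=-1$. For any other stage,*
$$b_{z'}(a)=b_z(a)+f(a)\sum_p\frac{b_z(p)}{f(p)}, \tag{6}$$
*where $p$ ranges over the first $d'$ pivots in $B_z$.*

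*Proof.* Fix a selection sequence ending in a column $x$, together with the keys and all strings except that of $x$. Suppose that before $x$ is selected, $z$ has been cleared and $d'-r$ pivots lie in $B_z$, all with nonzero vertices. Call these vertices *seen*. Within the copy, the current span is the orthogonal sum of a subspace of the earlier coordinates and the span of the seen vertices.

Fix also the draws of $x$ before this stage, and its label in this stage if it has one. Suppose they place $x$ in $B_z$. Then $x$ is a pivot exactly when its vertex is unseen.

By Section 2.2, every unseen vertex gives the same projection onto the current span, and the same residual norm within this stage. That norm has order $\epsilon^\tau$. Later draws add an orthogonal component of norm $O(\epsilon^{\tau+1})$.

By Lemma 1, the probability of the sequence is the same, up to $o(1)$, for all unseen vertices and all later draws. Vertex 0 therefore accounts for a share $\rho'/(\rho'+r(1-\rho')/d')$ of this probability, up to an additive $o(1)$. Summing over the fixed data and over $r$ gives (5).

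Now suppose the stage does not fail. On $\mathcal A$ there are at least $d'$ pivots in $B_z$. The first $d'$ have the form $p=p^z+\epsilon^\tau f(p)v_i$ with $i\ne0$, and each $p^z$ is already spanned. Their vertices are thus distinct, so the stage's coordinates become spanned. None of these pivots is in $B_{z'}$, so $z'$ is cleared.

In the starting stage, the first pivot is $\epsilon v_1=-\epsilon v_0$, which gives signal $-1$. In any other stage, the coefficient of the first pivot in $\epsilon^\tau v_i$ is $-b_z(p)/f(p)$. Now (2) gives (6). ∎

A level-0 block thus multiplies a signal of constant sign by at least $d$, and retains a fraction $\rho$ of the columns. Since $\rho d^2\gg1$, the total squared signal grows. Since $\rho d\log d\ll1$, the block seldom fails.

**STEP 4: Recovering from failures.** For a cleared position define
$$\operatorname{low}(z)=\min_{B_z}|b_z|,\qquad \operatorname{osc}(z)=\max_{B_z}b_z-\min_{B_z}b_z .$$
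Consider a level-$j$ block from position $z$ to position $z'$.

- It is *entered* if $z$ is cleared, $\operatorname{low}(z)>0$, and $\operatorname{osc}(z)\le\theta_j\operatorname{low}(z)$. The signal at $z$ then has constant sign.
- It *survives* if it is entered, its first stage does not fail, $z'$ is cleared, and $\operatorname{low}(z')\ge\theta_j\operatorname{low}(z)$.
- It *dies* if it is entered and does not survive.

All strings in $B_{z'}$ have the same components inside the block, because their vertices are 0 and their labels equal the keys. A surviving block therefore changes the signal by a constant, and so $\operatorname{osc}(z')\le\operatorname{osc}(z)$.

The next lemma shows that a block is likely to survive whatever happens in its children.

**Lemma 3.** *The probability that $\mathcal A$ holds and a given block dies is at most $1/q+o(1)$ at level 0, and at most $3/q_j+o(1)$ at level $j\ge1$.*

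*Proof.* By (6), a level-0 block can die only if its stage fails. The sum in (5) is at most $2d^{-1/4}(1+\ln d)\le1/q$.

Let $j\ge1$. Write $z_0$ for the entry position, $z_1$ for the position after the marking stage, $z_2$ and $z_3$ for the positions after the two children, and $z_4$ for the exit. The marking stage fails with probability at most $1/q_j+o(1)$.

Suppose the block is entered and the marking stage does not fail. Put $\beta=\operatorname{low}(z_0)$. By (6), a string $a\in B_{z_1}$ with label $u$ has signal
$$b_{z_1}(a)=b_{z_0}(a)+\alpha(1+8\theta_ju),\qquad \beta/2\le|\alpha|\le2\beta, \tag{7}$$
where the constant $\alpha$ has the sign of $b_{z_0}$.

Every $a\in B_{z_3}$ satisfies $a^{z_3}=a^{z_1}+w$. Here $w\ne0$ is one fixed vector in the children's coordinates, and it does not depend on this block's key.

Let $i$ be the first time at which $w$ is in the span of the selected vectors truncated at $z_3$. On $\mathcal A$ this time exists, and it comes after $z_1$ is cleared. No selection before time $i$ belongs to $B_{z_3}$, since such a selection would put $w$ in that span.

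*We claim that the first $i$ selections are independent of the key, up to $o(1)$.* The first $i-1$ selected vectors do not depend on the key, and they vanish on this copy's coordinates after $z_3$. Their span contains $a^{z_1}$ for every $a\in B_{z_3}$, but does not contain $w$.

Each such $a^{z_3}$ is therefore at distance $\Omega(\epsilon^\tau)$ from the span, where $\tau$ indexes the last stage before $z_3$. Indeed, the distance is positive when $\epsilon=1$, and rescaling the coordinates shrinks it by a factor no smaller than $\epsilon^\tau$.

Changing the key affects only columns in $B_{z_3}$, and only their components after $z_3$. These have norm $O(\epsilon^{\tau+1})$, so Lemma 1 applies. For a fixed selection sequence, the conditions we imposed and the value of $i$ also do not depend on the key. This proves the claim.

The pivots up to time $i$ remain independent after truncation at $z_3$. Let $\zeta$ be the coefficient of the first pivot in the expansion of $w$ in these truncations. It does not depend on the key either.

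The $i$-th selection lies in $B_{z_4}$ for at most one value of the key. For every other value it equals its truncation. Then $z_4$ is cleared, with signal $b_{z_1}(a)+\zeta$.

By (7), the values of $b_{z_1}(a)+\zeta$ at two strings with different labels differ by at least
$$8\theta_j|\alpha|-\theta_j\beta\ge3\theta_j\beta .$$
Hence at most one label has a string whose value is smaller than $\theta_j\beta$ in absolute value. The block thus survives for all but two of the $q_j$ keys. ∎

Give weight $2^{i+1}$ to each block of level $i$ that dies, and put $\Lambda=96qd$.

**Lemma 4.** *Suppose $\mathcal A$ holds and a level-$j$ block from $z$ to $z'$ survives. If $Z$ is the total weight of the blocks inside it that die, then*
$$\operatorname{low}(z')\ge d^{\,2^j}\Lambda^{-Z}\operatorname{low}(z).$$

*Proof.* For $j=0$ this follows from (6). For $j\ge1$ we use induction, with the notation above. By (7), $\operatorname{low}(z_1)\ge\beta$ and
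$$\operatorname{osc}(z_1)\le\theta_j\beta+16\theta_jq_j\beta\le\theta_{j-1}^2\beta .$$
So the first child is entered. If it survives, then $\operatorname{low}(z_2)\ge\theta_{j-1}\beta$ and $\operatorname{osc}(z_2)\le\theta_{j-1}^2\beta$, so the second child is entered.

If both children survive, we multiply their bounds. The filter only restricts the signal to fewer strings.

Otherwise a child dies, so $Z\ge2^j$. Survival and (3) then give
$$\operatorname{low}(z')\ge\theta_j\beta\ge d^{\,2^j}\Lambda^{-2^j}\beta\ge d^{\,2^j}\Lambda^{-Z}\beta.\qquad∎$$

Now let $Z$ be the total weight of all blocks of the copy that die. There are $2^{J-j}$ blocks of level $j$, so Lemma 3 gives
$$\mathbb E[Z\,1_{\mathcal A}]\le2^{J+1}\cdot4/q+o(1).$$
Call the copy *amplifying* if its starting stage does not fail and $Z\le2^J/8$. By Markov's inequality, the probability that $\mathcal A$ holds and the copy is not amplifying is at most $65/q+o(1)$.

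On $\mathcal A$, the top block of an amplifying copy is entered. It also survives, since its death alone would have weight $2^{J+1}$. By Lemma 4 and (4), the final signal $b_*$ satisfies
$$p_*b_*^2\ \ge\ \frac1q\left(\frac{\rho d^2}{16q^2\Lambda^{1/4}}\right)^{2^J}=\frac1q\left(\frac{q^{3/4}}{16\cdot96^{1/4}}\right)^{2^J}\ \ge\ \frac{e^{2^J}}q. \tag{8}$$

**STEP 5: From coefficients to error.** Fix $\epsilon$ small enough. By Markov's inequality, the probability that $\mathcal A$ holds and at least half the copies are not amplifying is at most $130/q+o(1)\le\delta/4$.

Let $H=[\,U\ \ R/\sigma\,]$. Its rows are independent and isotropic, so
$$\mathbb E\|H^\top H/n_1-I\|_F^2=O(n_2^2/n_1).$$
For $c_1$ large, all eigenvalues of $H^\top H/n_1$ lie in $[0.9,1.1]$ with probability at least $1-\delta/4$.

Assume from now on that none of the four exceptional events occurs. Then $A$ has rank $k$, $\mu(A)\le(k+2)/(0.9k)\le2$, and $\|R\|_F^2\le1.1\,n_1n_2\sigma^2$. Let $T$ be the first $s$ selections. For every $x\notin T$ and every coefficient vector $y$,
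$$\|M^{(x)}-M^{(T)}y\|^2\ge0.9\,n_1\big(\|W^{(x)}-W^{(T)}y\|^2+\sigma^2\|y\|^2\big). \tag{9}$$
We choose $\sigma$ last, small enough for all of the finitely many configurations and selection sequences.

If $W^{(T)}$ has rank less than $k$, some column of $W$ is at positive distance from its span. Then (9) gives the theorem's bound for small $\sigma$.

Otherwise at most $t$ members of $T$ are redundant. More than $g/2$ copies are amplifying, so at least $g/4$ amplifying copies have no redundant member of $T$.

In each such copy, let $F$ be the linear functional that gives the coefficient of the copy's first pivot, extended by zero outside the copy. It equals 1 on that pivot and 0 on all other members of $T$. We may assume $\sigma\|F\|\le1$.

At least $p_*N/2$ columns $x$ of the copy have $F(W^{(x)})=b_*$, and none of them is in $T$. For these columns,
$$|b_*|\le\|y\|+\sigma^{-1}\|W^{(x)}-W^{(T)}y\|\qquad\text{for all }y.$$
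By (9), each contributes at least $0.45\,n_1\sigma^2b_*^2$ to the error. Since $n_2\le2gN$, inequality (8) yields
$$\frac{\|M-CC^\dagger M\|_F^2}{\|R\|_F^2}\ge\frac{p_*b_*^2}{40}\ge\frac{e^{2^J}}{40q}.$$
We have $2^J\ge k/(8(t+1)(d+1))$. The theorem's bound follows with $c_0=1/(16(d+1))$ and $c_1$ large.

This holds with probability at least $1-\delta$ for our random $A$. By averaging, it holds with that probability for some fixed $A$ of rank $k$ and coherence at most 2. ∎

### 4.2 Proof of Theorem 2

Exact norms would reveal the small components used above. We therefore deform the simplex so that the norms agree exactly, and we omit the checkpoints.

Let $d=10$, $\rho=1/31$, $L=\lfloor k/10\rfloor$ and $\kappa\in(0,1)$. Take unit vectors $v_1,\dots,v_d\in\mathbb R^d$ with pairwise inner products $-c$, where $c=\kappa/(1+(d-1)\kappa)$. Put $v_0=-\kappa\sum_{i\ge1}v_i$. Then
$$\langle v_0,v_i\rangle=-c,\qquad \|v_0\|^2=\kappa dc<1.$$
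Define $\epsilon^2=1-\|v_0\|^2$.

Generate $N$ independent columns with $L$ consecutive stages of rarity $\rho$. Use these vertices in every stage but the last, which uses the regular simplex. For any column active at stage $\tau$, the part from that stage onward has norm exactly $\epsilon^\tau$.

Append a row equal to $\sigma$ on these $N$ columns. Then add $k-10L$ unit columns in new coordinates. The resulting matrix satisfies $\|M-M_k\|_F^2\le N\sigma^2$.

At any time, call a stage *current* if it is the first one whose $d$ nonzero vertices have not all been selected. Let $\mathcal E$ be the event that the rule never selects an active column with vertex 0 in the current stage.

While $\mathcal E$ holds, consider the columns that are active in the current stage and have an unselected vertex. They all have the same norm, and the same inner product with each selected column. The rule's observations are thus unchanged when one of their strings is replaced by another from this class.

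If $r$ nonzero vertices remain, a selection from the class therefore has vertex 0 with probability $1/(3r+1)$. Hence
$$\Pr(\mathcal E)\ge P^L,\qquad P=\prod_{r=1}^{10}\frac{3r}{3r+1}>0.4056 .$$

Ignoring the appended row, the columns that become inactive take at most $10L$ distinct values, and these possible values are linearly independent. Let $F$ be the functional equal to 1 on all of them and to 0 on the added unit columns. Let $a_*$ be the vector that remains active to the end.

Each stage multiplies $1-F(a_*^z)$ by $1+\kappa d$, and the last stage multiplies it by $1+d$. Thus
$$b:=1-F(a_*)=(1+\kappa d)^{L-1}(1+d).$$

Suppose $\mathcal E$ holds and all possible column values occur. If the selected columns, without the appended row, have rank less than $k$, then the error exceeds any fixed multiple of $N\sigma^2$ once $\sigma$ is small.

Otherwise the selection consists of the $10L$ values above and the added unit columns. The vector $(-F,1/\sigma)$ is orthogonal to all of them. Every copy of $(a_*,\sigma)$ then has squared residual at least $b^2\sigma^2/(1+\sigma^2\|F\|^2)$.

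As $N\to\infty$, all values occur with probability tending to one, and the fraction of columns equal to $a_*$ tends to $\rho^L$. Take $\kappa$ near 1, then $N$ large, then $\sigma$ small. The expected error is at least $N\sigma^2$ times a number arbitrarily close to
$$\big(P\rho(d+1)^2\big)^L=(121P/31)^L>1.583^L .$$
Averaging over the matrix proves the theorem. ∎

### 4.3 Proof of Theorem 3

**STEP 1: Small sets of columns are incoherent.** Let $Q$ be an orthonormal basis of the column space of $A$, and let $G=R/(\sigma\sqrt{n_1})$.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Apply this to $G^{(T)}$ and $Q^\top G^{(T)}$, and take a union bound using $n_1\ge c_2s\ell$. With probability at least $1-\delta/3$,
$$\sigma_{\min}([\,Q\ \ G^{(T)}])\ge\tfrac12\ \text{ for all }|T|\le s,\qquad \max_{i,x}G_{ix}^2=O(\ell/n_1).$$

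Fix such an $R$. The span of any $s$ columns of $M$ then has leverage scores at most $\lambda/n_1$, where $\lambda=O(\mu_0k+s\ell)$.

Fix $T$ with $|T|<s$ and a column $x$. By the matrix Chernoff bound (Tropp, 2012), the rescaled sample $\Omega_x$ preserves all squared norms in the span of $M^{(T\cup\{x\})}$ within factors $[1/2,3/2]$, except with probability $2se^{-m/(12\lambda)}$. For $c_2$ large this is at most $\delta/(3sn_2)$. When the norms are preserved, $\hat c_x$ is within the same factors of the true squared residual, and we call it *accurate*.

**STEP 2: The same entries can be reused.** Implement step $i$ by selecting the maximizer of $\hat c_x/E_{i,x}$, where the $E_{i,x}$ are independent standard exponential variables.

For each $x$, consider a second run that uses the same variables but has column $x$ deleted. Its selections are independent of $\Omega_x$. They also coincide with those of the real run until the real run selects $x$. After that, both $\hat c_x$ and the true residual are zero.

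We therefore need accuracy for only $s$ sets per column, each independent of that column's sample. With probability at least $1-\delta/3$, every estimate in the real run is accurate.

**STEP 3: The error bound.** Accurate estimates give selection probabilities at most three times those of exact norm sampling. The following lemma is proved in the appendix.

**Lemma 5.** *Suppose $\operatorname{rank}M>k+t$. Suppose that in each of $k+t$ steps, every column is selected with probability at most $\gamma$ times its share of the squared residual. With $h=t+1$,*
$$\mathbb E\|M-CC^\dagger M\|_F^{2h}\le\gamma^t(1+\gamma h)^k\|M-M_k\|_F^{2h}.$$

The rank condition holds almost surely. Condition on $R$ and $\Omega$, and modify the algorithm so that it switches to exact norms as soon as an estimate is inaccurate. Lemma 5 applies to the modified run with $\gamma=3$.

Markov's inequality gives the stated bound for that run, except with probability $\delta/3$. By Step 2, the real and modified runs differ with probability at most $\delta/3$. ∎

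## 5 Related work

**Individual pivoting rules.** Exponential growth under greedy pivoting goes back to Kahan (1966). Our nested stages are a block version of his matrix, with random multiplicities.

Iterative norm sampling and its $(k+1)!$ bound are due to Deshpande and Vempala (2006). Chen et al. (2025) proved the $2^k$ bound, and Epperly (2026) sharpened the analysis with oversampling. Lemma 5 reduces to the $2^k$ bound when $t=0$ and $\gamma=1$. Its proof uses the determinant identities common to this line of work.

The closest lower bound is that of Colbrook and Stepaniants (2026), for the expected error of randomly pivoted Cholesky. Theorem 2 has a smaller base but covers every rule. Theorem 1 also gives high probability and allows additional columns.

**Lower bounds on observations.** Krishnamurthy and Singh (2014) and Wang and Singh (2018) show limitations of passive sampling. Musco and Woodruff (2017) bound the number of entries needed to approximate a positive semidefinite matrix. Those bounds apply when there are too few observations. In Theorem 1 there are enough to recover the matrix when $\sigma=0$, and the difficulty is that a column must be selected before it is seen.

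**Techniques.** Protecting a process at a hierarchy of scales is an idea from reliable computation (Gács, 1986). Leave-one-out arguments are standard in matrix completion (Ding and Chen, 2020).

## 6 Discussion

### 6.1 Random entries versus random rows

The lower bound disappears if the same number of entries is arranged in whole rows, as in Algorithm 3 of Wang and Singh.

Let $S$ be a rescaled uniform sample of $O(\mu_0k\log 2k)$ rows. With probability 0.9, it retains at least half of every squared norm in the column space of $A$, and $\|SR\|_F^2\le20\|R\|_F^2$. Let $V$ hold the top $k$ right singular vectors of $SM$, and put $\Pi=I-VV^\top$. Since $\|SM\Pi\|_F\le\|SR\|_F$,
$$\|A\Pi\|_F\le\sqrt2\,\|SA\Pi\|_F\le2\sqrt2\,\|SR\|_F .$$
From $V$ alone, the method of Cortinovis and Kressner (2024) selects $k$ columns with expected error at most $(k+1)\|M\Pi\|_F^2=O(k)\|R\|_F^2$. The placement of the observed entries thus decides whether the loss is linear or exponential in $k$.

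### 6.2 Limitations

The constant $c_0$ is very small and has not been optimized. For growing $t$, the exponents in Theorems 1 and 3 differ by a factor $\log(t+2)$.

Our hard matrices have a number of columns exponential in $k/(t+1)$. We do not know the optimal ratio when $n_2$ is polynomial in $k$. They are also tall. Appending zero columns gives the same lower bound for square matrices, but the noise is then no longer identically distributed across columns.

Finally, Theorem 2 is a statement about expectation. Whether exact norms permit a subexponential ratio with constant probability remains open.

## Appendix: Proof of Lemma 5

Let $K$ be the Gram matrix of the current residual. Let $e_i(K)$ be the sum of its principal $i\times i$ minors, so that $e_1(K)$ is the current error. Selecting $x$ replaces $K$ by the Schur complement $K/x$ and lowers the rank by one.

For $i\le\operatorname{rank}K$, let $\pi_i(x)$ be the share of $e_i(K)$ that comes from minors containing $x$. Then
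$$K_{xx}\,e_{i-1}(K/x)=\pi_i(x)e_i(K),\qquad\sum_x\pi_i(x)=i. \tag{10}$$

Let $(\lambda_l,y_l)$ be the eigenpairs of $K$ with $\lambda_l>0$. By the Cauchy–Binet formula,
$$\pi_i(x)=\sum_ly_l(x)^2\frac{\lambda_l}{\lambda_l+e_i(\lambda_{-l})/e_{i-1}(\lambda_{-l})},$$
where $e_i(\lambda_{-l})$ is the elementary symmetric polynomial in the other eigenvalues. Newton's inequalities show that $\pi_i(x)$ is nondecreasing in $i$.

Put $\Phi_i=e_{i+h}/e_i$. By (10),
$$\Phi_{i-1}(K/x)=\Phi_i(K)\,\pi_{i+h}(x)/\pi_i(x).$$
Column $x$ is selected with probability at most $\gamma\pi_1(x)\le\gamma\pi_i(x)$. Therefore
$$\mathbb E\,\Phi_{i-1}(K/x)\le\Phi_i(K)\Big(1+\gamma\sum_x\big(\pi_{i+h}(x)-\pi_i(x)\big)\Big)=(1+\gamma h)\Phi_i(K).$$

Write $K_r$ for the matrix after $r$ steps. Among any $k+h$ eigenvalues of $K_0$, the $h$ smallest have indices greater than $k$. Hence $\Phi_k(K_0)\le\|M-M_k\|_F^{2h}/h!$. Iterating the last display $k$ times gives
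$$\mathbb E\,e_h(K_k)\le(1+\gamma h)^k\|M-M_k\|_F^{2h}/h!.$$

For the remaining $t$ steps, (10) gives $e_1(K)\,\mathbb E\,e_{i-1}(K/x)\le\gamma i\,e_i(K)$. Apply this for $i=h,\dots,2$. Since the error never increases,
$$\mathbb E\,e_1(K_{k+t})^h\le\mathbb E\prod_{r=k}^{k+t}e_1(K_r)\le\gamma^t\,h!\ \mathbb E\,e_h(K_k).$$
Combining the last two displays proves the lemma. ∎
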